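\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[The order of A-stabilization]{The order of A-stabilization and the ranges of polynomials in hyperbolic plane domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega\ni0$ be any hyperbolic plane domain, with hyperbolic density $\lambda$, hyperbolic distance $d$, and Euclidean distance to the boundary $\delta$. We show that some polynomial of degree at most $n$ fixes $0$, maps the unit disk into $\Omega$, and covers every $w$ with $\sinh d(0,w)\le cn\lambda(w)\delta(w)$. The constant $c$ is absolute. With a converse estimate, this determines, up to constant factors, the least number of delays that stabilizes all $T$-cycles with multipliers in a given compact subset of $\{|\mu|\ge1+\kappa\}$. The factors depend only on $\kappa>0$. The known case of one multiplier and $T=1$ is left aside.
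\end{abstract}
\maketitle

\section{Introduction}

In \cite{S} Solyanik asked for the shortest delayed feedback that stabilizes all cycles of length $T$ with multipliers in a given set $M$. He reduced the question to a problem on the ranges of polynomials in the unit disk $\Delta$, and studied it for one point and for sets that lead to simply connected domains. Here we answer it, up to constant factors, for compact sets of repelling multipliers of arbitrary shape.

\subsection{A-stabilization and the $p/q$ duality}

Let $a_1+\dots+a_n=1$. The iteration of a map $F$ is replaced by the process
$$
z_m=a_1F(z_{m-1})+a_2F(z_{m-1-T})+\dots+a_nF(z_{m-1-(n-1)T}).
$$
Following \cite{DHKS,S}, we say that $\langle a\rangle=(a_1,\dots,a_n)$ \emph{stabilizes} a $T$-cycle with multiplier $\mu$ if all roots of
$$
\chi_T(z)=z^{N}-\mu(a_n+a_{n-1}z+\dots+a_1z^{n-1})^T,\qquad N=(n-1)T+1,
$$
lie in $\Delta$. For a compact set $M\subset\C$, let $\ord_T(M)$ be the least $n$ for which one complex sequence does this for all $\mu\in M$. Define $\ord^\R_T(M)$ in the same way with real sequences. (The additional requirement $a_1\ne0$ of \cite{S} can be met by a small perturbation.)

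Put
\begin{equation}\label{q}
q(z)=a_1z+a_2z^{T+1}+\dots+a_nz^{N}.
\end{equation}
Then $q(1)=1$ and $z^{NT}\chi_T(z^{-T})=1-\mu q(z)^T$. Let $\Omega_{M,T}$ be the component containing $0$ of the open set
$$
\{w\in\C:\ \mu w^T\ne1\text{ for all }\mu\in M\}.
$$
Thus $\langle a\rangle$ stabilizes all multipliers in $M$ if and only if $q(\bar\Delta)\subset\Omega_{M,T}$. This is the $p/q$ duality of \cite{S}. In particular, stabilization is impossible unless $1\in\Omega_{M,T}$.

\subsection{Earlier results}

For $T=1$ and a single multiplier the problem is solved in \cite[Theorem 1]{S}. For real segments and $T=1,2$ the optimal sequences were found by Dmitrishin and his coauthors \cite{DHKKS}. The theory of maximal ranges of C\'ordova and Ruscheweyh \cite{CR,AR2} describes extremal polynomials and gives exact answers for special domains.

The closest general result is due to Andrievskii and Ruscheweyh \cite{AR}. If $\phi$ maps $\Delta$ conformally onto a \emph{simply connected} domain $\Omega$, with $\phi(0)=0$, then for $n\ge2c_0$ there is a univalent polynomial $q$ of degree at most $n$ such that $q(0)=0$ and
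\begin{equation}\label{ar}
\phi((1-c_0/n)\Delta)\subseteq q(\Delta)\subseteq\Omega .
\end{equation}
Here $c_0$ is absolute. The general construction in \cite{S} rests on this theorem.

For a set of repelling multipliers, however, $\Omega_{M,T}$ contains a neighbourhood of $\infty$ whenever it contains $1$, so it is not simply connected. Passing to a simply connected subdomain can be very costly. For $T=1$ it forces $n\ge c\max_M|\mu|^{1/2}$ by \cite[Theorem 5]{S}, whereas the true order may be a power of $\log\max_M|\mu|$.

\subsection{Main results}

Let $\Omega\subset\C$ be a domain which contains $0$ and omits at least two points. Let $\lambda$ be the density of its hyperbolic metric of curvature $-1$, let $d$ be the hyperbolic distance, and let $\delta(w)=\operatorname{dist}(w,\partial\Omega)$. Define
$$
\beta(w)=\frac1{\lambda(w)\delta(w)},\qquad \Lambda(w)=\beta(w)\sinh d(0,w).
$$
If $\Omega$ is symmetric in the real axis, $w>0$ and $[0,w]\subset\Omega$, define $\Lambda^\R(w)$ by the same formula, with the hyperbolic length of $[0,w]$ in place of $d(0,w)$. A polynomial is \emph{$T$-symmetric} if it contains only the powers $z^{jT+1}$.

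\begin{theorem}\label{t1}
There is an absolute constant $c>0$ with the following property. For every such $\Omega$ and every $n\ge1$ there is a polynomial $q$ of degree at most $n$ such that
$$
q(0)=0,\qquad q(\bar\Delta)\subset\Omega,\qquad \{w\in\Omega:\Lambda(w)\le cn\}\subseteq q(\Delta).
$$
If $\Omega$ is invariant under rotation by $2\pi/T$, then $q$ can be taken $T$-symmetric. If $\Omega$ is symmetric in the real axis, then $q$ can at the same time be taken with real coefficients, and so that every $w$ with $\Lambda^\R(w)\le cn$ belongs to $q((-1,1))$.
\end{theorem}

Nothing is assumed about the connectivity of $\Omega$ or the regularity of its boundary. In a simply connected domain $\beta\le2$ by Koebe's theorem, so we recover \eqref{ar}, though without univalence. In general $\beta$ is unbounded. The next theorem shows that this factor is the right correction.

\begin{theorem}\label{t2}
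Let $M\subset\C$ be compact and $T\ge1$. Suppose that $\Omega=\Omega_{M,T}$ contains $1$ and omits at least two points. Then, with an absolute constant $C$,
\begin{equation}\label{up}
\ord_T(M)\le C\Big(1+\frac{\Lambda(1)}T\Big).
\end{equation}
If $|\mu|\ge1+\kappa$ on $M$, where $\kappa>0$, then also
\begin{equation}\label{low}
\ord_T(M)\ge c(\kappa)\Big(1+\frac{\Lambda(1)}T\Big).
\end{equation}
If only $|\mu|\ge1$ and $|\mu-1|\ge\kappa$ on $M$, then \eqref{low} holds with a constant $c(\kappa,T)$.

If $M$ is symmetric in the real axis and does not meet $[1,\infty)$, then all these statements hold for $\ord_T^\R(M)$, with $\Lambda^\R(1)$ in place of $\Lambda(1)$.
\end{theorem}

Among nonempty sets of repelling multipliers, the two-point assumption excludes only one multiplier with $T=1$. The assumptions in the real case lose nothing: a real sequence stabilizes $\bar\mu$ together with $\mu$, and never stabilizes a real $\mu\ge1$.

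The formula can be evaluated for sets which are far from connected.

\begin{corollary}\label{c1}
Let $M=\{\mu_1,\dots,\mu_k\}$, $k\ge2$, and put $\mu_{k+1}=1$. Suppose that $l_j=\log|\mu_j/\mu_{j+1}|\ge\log4$ for $1\le j\le k$. Then, with an absolute constant $C$,
$$
C^{-k}\,l_1l_2^2\cdots l_k^2\le\ord_1(M)\le C^k\,l_1l_2^2\cdots l_k^2 .
$$
\end{corollary}

For fixed $k$ and large $|\mu|$, the set $\{\mu,\mu^2,\dots,\mu^k\}$ therefore requires order $\log^{2k-1}|\mu|$.

\subsection{The method}

We do not approximate the universal covering map of $\Omega$. Instead we solve the boundary value problem $|f'|=L\delta(f)$ on $\partial\Delta$, which is of the type introduced by Beurling \cite{Be}. The main step is to show that its solution covers the set where $\Lambda\le cL$. This follows from an almost superharmonic substitute for $\beta$ (Lemma \ref{lb}) and an estimate for metrics of curvature $-1$ (Lemma \ref{lR}). Then $f$ is replaced by a polynomial of degree $CL$.

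Several ingredients are known. The estimate \eqref{bp} is that of Beardon and Pommerenke \cite{BP}, and the comparison of metrics goes back to Ahlfors \cite{Ah}. Section \ref{spol} combines the discretization of potentials at centres of mass (see Totik \cite{To}) with polynomial kernels and pseudoanalytic extension in the manner of Dzyadyk and Dyn'kin \cite{Dy}.

Below, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $u\asymp v$ means $cu\le v\le Cu$. The Laplacian is written $\nabla^2$, and $d_\Delta(0,z)=\log\frac{1+|z|}{1-|z|}$.

\section{The function $\beta$}

Put $E=\C\setminus\Omega$. For $\alpha\in E$ and $w\in\Omega$ let
$$
m_\alpha(w)=\min_{\alpha'\in E\setminus\{\alpha\}}\left|\log\frac{|w-\alpha|}{|\alpha'-\alpha|}\right| .
$$
Then
\begin{equation}\label{bp}
\frac1{5+m_\alpha(w)}\le|w-\alpha|\lambda(w)\le\frac{\pi}{2m_\alpha(w)} .
\end{equation}
The left inequality is Theorem A of the Appendix, applied to $\C\setminus\{\alpha,\alpha'\}\supseteq\Omega$. The right one holds because $\Omega$ contains the annulus of all $u$ with $\big|\log|(u-\alpha)/(w-\alpha)|\big|<m_\alpha(w)$. Since also $\lambda\le2/\delta$, we have
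\begin{equation}\label{bm}
\beta\ge\tfrac12,\qquad m_\alpha\le\tfrac\pi2\beta,\qquad
\beta(w)\le5+m_\alpha(w)\ \text{ if }|w-\alpha|=\delta(w).
\end{equation}

\begin{lemma}\label{lh}
For $w,w'\in\Omega$ we have $\beta(w')\le12e^{d(w,w')}\beta(w)$.
\end{lemma}

\begin{proof}
The function $m_\alpha$ is $1$-Lipschitz as a function of $\log|w-\alpha|$. By \eqref{bp}, $\log(5+m_\alpha)$ is $1$-Lipschitz with respect to $d$. Take $\alpha$ nearest to $w'$ and use \eqref{bm}.
\end{proof}

\begin{lemma}\label{lb}
There is a family of smooth functions $b_\iota$ on $\Omega$ such that
$$
|\nabla b_\iota|\le6/\delta,\qquad\nabla^2b_\iota\le C\lambda^2,\qquad b:=\inf_\iota b_\iota\asymp\beta .
$$
\end{lemma}

\begin{proof}
For a pair $\iota=(\alpha_1,\alpha_2)$ of distinct points of $E$ put
$$
\tau_\iota(w)=\frac{|\alpha_1-\alpha_2|}{|w-\alpha_1|^2+|w-\alpha_2|^2},\qquad
b_\iota=K+\log\frac{\lambda}{\tau_\iota},
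$$
where $K$ is a large absolute constant. Let $\tau=\sup_\iota\tau_\iota$. Fix $w$, let $\alpha\in E$ be nearest to $w$, and write $m=m_\alpha(w)$, $\delta=\delta(w)$. We claim that
\begin{equation}\label{tau}
\tfrac15e^{-m}\le\delta\,\tau(w)\le3e^{-m}.
\end{equation}
For the lower bound take the pair $(\alpha,\alpha')$ with $|\alpha'-\alpha|=e^{\pm m}\delta$. For the upper bound note that each point of $E$ is at distance at most $e^{-m}\delta$ or at least $e^m\delta$ from $\alpha$. If both $\alpha_1,\alpha_2$ are of the first kind, then $\delta\tau_\iota\le e^{-m}$. If $\alpha_1$ is of the second kind, then $|w-\alpha_1|\ge e^m\delta/2$, and we use $\tau_\iota\le\sqrt2/|w-\alpha_1|$.

By \eqref{bm} and \eqref{tau}, $\tau/\lambda\le3e^{-m}(5+m)\le15$. Direct calculation now gives
$$
\nabla^2b_\iota=\lambda^2+4\tau_\iota^2\le C\lambda^2.
$$
Moreover $b=K+m-\log\beta+O(1)$ and $\beta\asymp1+m$, so $b\asymp\beta$ if $K$ is large.

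Finally, $|\nabla\log\tau_\iota|\le2/\delta$. Let $\gamma$ be a branch of the inverse of a universal covering $\Delta\to\Omega$, chosen so that $\gamma(w)=0$. It is univalent in the disk of radius $\delta$ about $w$. Bieberbach's inequality gives $|\nabla\log\lambda(w)|=|\gamma''(w)/\gamma'(w)|\le4/\delta$.
\end{proof}

\section{Necessary conditions}

Here we prove the lower bounds in Theorem \ref{t2}. We may assume $\kappa\le1$. In this section constants may depend on $\kappa$.

Let $q$ be as in \eqref{q}, with $q(1)=1$ and $q(\bar\Delta)\subset\Omega$. In the complex case let $D=d(0,1)$. In the real case $q$ has real coefficients and $D$ is the hyperbolic length of $[0,1]$. Since $N\le nT$, it is enough to prove
\begin{equation}\label{goal}
\beta(1)\sinh D\le CN.
\end{equation}

Under either hypothesis on $M$, the set $E$ is invariant under rotation by $2\pi/T$, and $s=\max_E|\alpha|\le1$. Write $\delta=\delta(1)$. From $|1-1/\mu|\ge\kappa/2$ and $|1-\alpha^T|\le T|1-\alpha|$ we get $\kappa/(2T)\le\delta\le2$.

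We use two facts. First, by the Schwarz--Pick lemma, $d(0,q(z))\le d_\Delta(0,z)$. In the real case, any segment contained in $q([0,r])$ has hyperbolic length at most $d_\Delta(0,r)$. Second,
\begin{equation}\label{lag}
\Re\frac{\zeta q'(r\zeta)}{q(r\zeta)-\alpha}\le N
\qquad(\alpha\in E,\ |\zeta|=1,\ 0\le r\le1).
\end{equation}
Indeed, the zeros $z_j$ of $q-\alpha$ lie outside $\bar\Delta$, and so $\Re\,\zeta/(r\zeta-z_j)\le1/(1+r)$.

Let $\alpha_0\in E$ be nearest to $1$ and put $m=m_{\alpha_0}(1)$. We distinguish two cases.

\subsection{$E$ is a small cluster}

Suppose $e^m\ge20/\kappa$. Then $\delta\ge\kappa/2$. For $T=1$ this is already known. For $T\ge2$, consecutive points of the rotation orbit of $\alpha_0$ are at most $2\pi/T\le4\pi\delta/\kappa$ apart. The orbit cannot cross the annulus $e^{-m}\delta<|w-\alpha_0|<e^m\delta$, so it lies within $e^{-m}\delta$ of $\alpha_0$. So does its centre of mass $0$. Hence $|\alpha_0|\le1/2$ and $\delta\ge1/2$.

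It follows that $e^m\delta>2$, so all of $E$ lies within $e^{-m}\delta$ of $\alpha_0$. Comparison with the exterior of this disk gives
\begin{equation}\label{thin}
\lambda(w)\le\frac2{m|w-\alpha_0|}\qquad\text{for }|w-\alpha_0|\ge e^{-m/2}\delta .
\end{equation}
Let $y=\min(1,m/(2N))$. By \eqref{lag}, $|q(r)-\alpha_0|\ge e^{-Ny}\delta$ for $1-y\le r\le1$.

In the complex case the curve $q([0,1-y])$ therefore contains a point $w'$ of the ring $e^{-Ny}\delta\le|w-\alpha_0|\le2$. Join $w'$ to $1$ by a radial segment and a circular arc in this ring. In the real case let $w'$ be the point of $[0,1]$ nearest to $q(1-y)$. Then $[0,w']\subseteq q([0,1-y])$, and $[w',1]\subseteq q([1-y,1])$ lies in the same ring. In both cases \eqref{thin} gives
$$
D\le d_\Delta(0,1-y)+C(Ny+1)/m .
$$
If $y=1$, then $D\le CN/m\le C$. If $y<1$, then $e^D\le C/y\le CN/m$. Either way $\sinh D\le CN/m$. Since $\beta(1)\le5+m\le6m$, we obtain \eqref{goal}.

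\subsection{$\beta(1)$ is bounded}

If $e^m<20/\kappa$, then $\beta(1)\le C$, and it remains to prove $e^D\le CN$.

Suppose first that $|\mu|\ge1+\kappa$ on $M$. Then $1-s\ge\kappa/(2T)$. In the ring $G=\{(1+s)/2\le|w|\le1\}$ we have $\lambda\le4/(1-s)$. For $w\in G$ choose $\alpha\in E$ with $|\alpha|=s$ and $|\arg(\alpha/w)|\le\pi/T$. Then
$$
\Re\frac{w/|w|}{w-\alpha}\ge\frac{(1-s)/2}{(1-s+\pi/T)^2}\ge\frac c{1-s}.
$$
By \eqref{lag},
\begin{equation}\label{speed}
|q'(r\zeta)|\le C_1N(1-s)\quad\text{if }q(r\zeta)\in G\text{ and }\zeta q'(r\zeta)/q(r\zeta)\ge0 .
\end{equation}

In the real case \eqref{speed} shows that $q(r)=(1+s)/2$ for some $r\le1-1/(2C_1N)$. The segment $[(1+s)/2,1]$ has hyperbolic length at most $2$. Hence $e^D\le CN$.

In the complex case we use only that $\|q\|=\max_{\bar\Delta}|q|\ge1$. After a dilation of $z$ we may assume $\|q\|=1=|q(\zeta)|$ with $|\zeta|=1$. The number $\nu=\zeta q'(\zeta)/q(\zeta)$ is nonnegative, so $\nu\le C_1N(1-s)$. The convex function $t\mapsto\log\max_{|z|=e^t}|q|$ majorizes $\log|q(e^t\zeta)|$, with equality at $t=0$. Therefore it is at least $\nu t$. Taking $t=-1/(2C_1N)$, we find $w'\in G$ with $d(0,w')\le\log(CN)$. A path in $G$ of Euclidean length at most $C(1-s)$ joins $w'$ to a $T$th root of unity. By symmetry, $e^D\le CN$.

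Now suppose only that $|\mu|\ge1$ and $|\mu-1|\ge\kappa$, and let constants depend on $T$ too. Consider the complex case. If $\|q\|\ge2$, the preceding paragraph applied to $q/2$ and $\Omega/2$ gives $d(0,2)\le\log(CN)$, while $d(1,2)\le2/\delta$. If $\|q\|<2$, Bernstein's inequality shows that $w'=q(1-\delta/(4N))$ satisfies $|w'-1|\le\delta/2$, so $d(w',1)\le2$. Either way $e^D\le CN$.

In the real case put $\eta=\delta^2/4$. For $\alpha\in E$ we have $\Re(1-\alpha)\ge|1-\alpha|^2/2\ge2\eta$. So \eqref{lag} gives $q'(r)\le4N/\eta$ whenever $q(r)\in[1-\eta,1]$. Thus $q(r)=1-\eta$ for some $r\le1-\eta^2/(4N)$. The segment $[1-\eta,1]$ has hyperbolic length at most $2$. This completes the proof of \eqref{goal}.

\begin{remark}
The dependence on $\kappa$ cannot be removed. The polynomial $q(z)=(4z+iz^2)/(4+i)$ is univalent near $\bar\Delta$, and $q'(1)$ is not real. Hence $q(\bar\Delta)$ misses points of $\Delta$ arbitrarily close to $1$. Fix one missed point of $\Delta$ and let a second tend to $1$. Their reciprocals form sets $M$ with $\ord_1(M)\le2$ and $\Lambda(1)\to\infty$.
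\end{remark}

\section{A boundary value problem}

We return to a general domain $\Omega$ and to absolute constants. By a \emph{symmetry} we mean rotation by $2\pi/T$ or reflection in the real axis, when it preserves $\Omega$.

\subsection{Existence}

\begin{lemma}\label{lf}
For every $L\ge1$ there is a continuous map $f:\bar\Delta\to\Omega$, holomorphic in $\Delta$, which fixes $0$ and commutes with the symmetries, such that $|f'|$ extends to a positive continuous function on $\bar\Delta$ and
\begin{equation}\label{bvp}
|f'|\le L\delta(f)\ \text{ in }\Delta,\qquad|f'|=L\delta(f)\ \text{ on }\partial\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the real Banach space of functions in the disk algebra which vanish at $0$ and commute with the symmetries. Let $\mathcal U\subset X$ consist of those which map $\bar\Delta$ into
$$
\{w\in\Omega:\ |w|<e^{L+1}\delta(0),\ \delta(w)>e^{-L-1}\delta(0)\}.
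$$
This is a bounded open neighbourhood of $0$. For $f\in\overline{\mathcal U}$ put
$$
O_f(z)=\exp\int_{\partial\Delta}\frac{\xi+z}{\xi-z}\log\delta(f(\xi))\frac{|d\xi|}{2\pi},
\qquad\mathcal Kf(z)=L\int_0^zO_f(u)\,du .
$$
The function $|O_f|$ is positive and continuous on $\bar\Delta$, and equals $\delta(f)$ on the circle. The functions $O_f$ are uniformly bounded, and they depend continuously on $f$ in the topology of locally uniform convergence. Hence $\mathcal K:\overline{\mathcal U}\to X$ is continuous and has relatively compact image.

Suppose $f\in\overline{\mathcal U}$ and $f=t\mathcal Kf$, where $0<t\le1$. For each $\alpha\in E$ we have $|f'/(f-\alpha)|\le L$ on the circle, and hence in the disk. So $|f'|\le L\delta(f)$, and $\log\delta(f)$ is $L$-Lipschitz. It follows that $\delta(f)\ge e^{-L}\delta(0)$ and $|f|\le e^L\delta(0)$. Thus $f\in\mathcal U$. By Theorem B, $\mathcal K$ has a fixed point, and it has the stated properties.
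\end{proof}

\subsection{Metrics of curvature $-1$}

Put $x=x(z)=(1-|z|^2)/2$. Then $|\nabla x|=|z|$, $\nabla^2x=-2$ and $\nabla^2\log x=-x^{-2}$.

\begin{lemma}\label{lR}
Let $h$ be positive and $A$-Lipschitz on $\bar\Delta$, $A\ge1$, and superharmonic in $\Delta$. Let $R$ be positive and continuous on $\bar\Delta$ and smooth in $\Delta$, with
$$
\nabla^2\log R=-R^{-2}\ \text{ in }\Delta,\qquad R\le h\ \text{ on }\partial\Delta .
$$
Then $R\le4(h+x)$. If a smooth curve in $\Delta$ starts at $0$, tends to $\zeta\in\partial\Delta$, and has length $\ell$ in the metric $|dz|/R$, then
$$
\sinh\ell\ge c(A)/h(\zeta).
$$
\end{lemma}

\begin{proof}
Constants in this proof may depend on $A$. Let $P(z,\xi)=(1-|z|^2)/|z-\xi|^2$, and let $H$ be the Poisson integral of $h|_{\partial\Delta}$. Then $0<H\le h$.

\emph{Step 1.} Put $u_j=H+jx$ for $j=1,2$. We have $|\nabla u_1|^2+|\nabla u_2|^2\ge|z|^2/2$, $u_1\le u_2\le2u_1$ and $u_2\ge1-|z|^2$. Therefore
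$$
-\nabla^2\log(u_1u_2)=\sum_{j=1}^2\Big(\frac{|\nabla u_j|^2}{u_j^2}+\frac{2j}{u_j}\Big)
\ge\frac{|z|^2/2+4u_2}{u_2^2}\ge\frac1{4u_1u_2}.
$$
So $R_1=(8u_1u_2)^{1/2}$ satisfies $\nabla^2\log R_1\le-R_1^{-2}$, and $R_1\ge R$ on the circle. At a positive maximum of $\log(R/R_1)$ its Laplacian would be at least $R_1^{-2}-R^{-2}>0$, which is impossible. Hence $R\le R_1\le4(h+x)$.

\emph{Step 2.} Put
$$
W=\frac{R^2}{x^2}-1,\qquad V(z)=\int_{\partial\Delta}P(z,\xi)^2h(\xi)\frac{|d\xi|}{2\pi}.
$$
Since $|\nabla_zP|=P/x$, we have $x^2\nabla^2V=2V$. Also
$$
x^2\nabla^2W\ge2R^2\,\nabla^2\log(R/x)=2W.
$$
The points $\xi$ with $|\xi-z|\le2(1-|z|)$ fill an arc of length at least $2(1-|z|)$. On it $P\ge1/(4(1-|z|))$ and $h(\xi)\ge h(z)-4Ax$. Consequently
\begin{equation}\label{hV}
h\le4Ax+32\pi xV .
\end{equation}

The open set $U=\{h<8Ax\}$ is relatively compact in $\Delta$. On $\partial U$ we have $W\le C$ by Step 1 and $V\ge c$ by \eqref{hV}. The maximum principle for $x^2\nabla^2-2$ gives $W\le CV$ in $U$. Outside $U$, Step 1 and \eqref{hV} give $R\le8h\le CxV$. Thus, throughout $\Delta$,
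\begin{equation}\label{RV}
R\le x(1+CV).
\end{equation}

\emph{Step 3.} For $0<t\le1$ put
$$
\varepsilon(t)=\int_{\partial\Delta}\frac{t^2h(\xi)}{(t+|\xi-\zeta|)^4}\frac{|d\xi|}{2\pi}.
$$
We claim that
\begin{equation}\label{Rt}
R(z)\le t(1+C\varepsilon(t))\qquad\text{for }z\in\Delta,\ |z-\zeta|=t .
\end{equation}
Let $\theta=1/(24A)$. If $|z'-\zeta|\le2t$ and $1-|z'|\ge\theta t$, then $t+|\xi-\zeta|\le C|\xi-z'|$ on the circle, so $V(z')\le C\varepsilon(t)$. When $1-|z|\ge\theta t$, the claim now follows from \eqref{RV} and $x\le t$. Otherwise put $z'=(1-\theta t)z/|z|$. Step 1 and \eqref{hV} give
$$
R(z)\le4h(z')+4(A+1)\theta t\le(20A+4)\theta t+CtV(z')\le t+Ct\varepsilon(t).
$$

\emph{Step 4.} Let $h_0=h(\zeta)$, and suppose first that $h_0<1$. Along the curve, $|z-\zeta|$ takes every value in $(0,1)$. By \eqref{Rt},
$$
\ell\ge\int_{h_0}^1\frac{dt}{t(1+C\varepsilon(t))}\ge\log\frac1{h_0}-C\int_{h_0}^1\varepsilon(t)\frac{dt}t .
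$$
With $z_0=(1-h_0)\zeta$ we have
$$
\int_{h_0}^1\varepsilon(t)\frac{dt}t
\le\frac12\int_{\partial\Delta}\frac{h(\xi)}{(h_0+|\xi-\zeta|)^2}\frac{|d\xi|}{2\pi}
\le\frac{H(z_0)}{2h_0}\le\frac{h(z_0)}{2h_0}\le\frac{1+A}2 .
$$
So $\ell\ge\log(1/h_0)-C$, which proves the lemma for small $h_0$. For any $h_0$, Step 1 gives $R\le C(1+h_0)$, so $\ell\ge c/(1+h_0)$. This covers the remaining values.
\end{proof}

\subsection{The size of the solution}

\begin{proposition}\label{pf}
The map $f$ of Lemma \ref{lf} satisfies
\begin{equation}\label{fl}
|f'|\ge\frac{cL\,\delta(f)}{1+Lx}.
\end{equation}
If a smooth curve in $\Delta$ starts at $0$ and tends to $\zeta\in\partial\Delta$, then its length $\ell$ in the metric $\lambda(f)|f'||dz|$ satisfies
\begin{equation}\label{far}
\beta(f(\zeta))\sinh\ell\ge cL .
\end{equation}
\end{proposition}

\begin{proof}
Put $R=1/(\lambda(f)|f'|)=\beta(f)\delta(f)/|f'|$. Then $\nabla^2\log R=-R^{-2}$, and $R=\beta(f)/L$ on the circle. We have $R\ge x$ by the Schwarz--Pick lemma and $R\ge1/(2L)$ by \eqref{bvp}. So $R\ge(1+2Lx)/(4L)$, and
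$$
\nabla^2\log(1+2Lx)=-\frac{4L+4L^2}{(1+2Lx)^2}\le-\frac1{4R^2}.
$$
Lemma \ref{lb} gives $\nabla^2(b_\iota\circ f)\le CR^{-2}$ and $|\nabla(b_\iota\circ f)|\le6L$. Choose $C'$ with $C'b\ge\beta$. For a large absolute $C''$, all the functions
$$
h_\iota=\frac{C'}L\,b_\iota\circ f+\frac{C''}L\log(1+2Lx)
$$
are superharmonic and $A$-Lipschitz, with $A$ absolute. The same is then true of $h=\inf h_\iota$, and
$$
\beta(f)/L\le h\le C(\beta(f)/L+x).
$$
Apply Lemma \ref{lR}. Its first assertion and $\beta\ge1/2$ give \eqref{fl}. Its second assertion gives \eqref{far}.
\end{proof}

\section{Passage to polynomials}\label{spol}

The values of $\delta(f)$ on the circle may differ by a factor exponential in $L$. We therefore need an approximation whose error is measured by the local size of the derivative.

\begin{lemma}\label{lp}
Let $g$ be holomorphic near $\bar\Delta$, with $g(0)=0$. Suppose that $g'\ne0$ and $|g''/g'|\le B$ on $\bar\Delta$, where $B\ge1$. For every integer $n\ge10B$ there is a polynomial $q$ of degree at most $n$ such that $q(0)=0$ and
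$$
|q-g|\le C|g'|/n\quad\text{on }\bar\Delta .
$$
If $g$ commutes with the symmetries, so can $q$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor\ge4B$.

\emph{Step 1.} We find a polynomial $Q$ of degree $k$ with $|Q|\asymp|g'|$ on $\bar\Delta$. The measure
$$
d\sigma(t)=\Big(k-2\Re\frac{e^{it}g''(e^{it})}{g'(e^{it})}\Big)\frac{dt}{2\pi}
$$
on $[0,2\pi]$ has mass $k$ and density at least $k/(4\pi)$. Comparison of Taylor coefficients gives
$$
\log\frac{g'(u)}{g'(0)}=\int\log(1-ue^{-it})\,d\sigma(t),\qquad|u|<1 .
$$
Divide $[0,2\pi]$ into $k$ intervals $I_j$ of mass one, so that $|I_j|\le4\pi/k$. Let $t_j=\int_{I_j}t\,d\sigma$, and put
$$
Q(z)=g'(0)\prod_{j=1}^k(1-ue^{-it_j}),\qquad u=(1-1/k)z .
$$
For $|z|\le1$ the function $v(t)=\log|1-ue^{-it}|$ satisfies $|v''|\le|1-ue^{-it}|^{-2}$. Since $|1-ue^{-it}|\ge1/k$, this bound varies by at most a constant factor on each $I_j$. In the Taylor expansion of $v$ at $t_j$ the linear term integrates to zero. Hence
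$$
\Big|\log\frac{|Q(z)|}{|g'(u)|}\Big|\le\sum_j|I_j|^2\max_{I_j}|v''|
\le\frac Ck\int_0^{2\pi}\frac{dt}{|1-ue^{-it}|^2}\le C .
$$
Also $\big|\log|g'(u)/g'(z)|\big|\le B/k\le1$. Thus $|Q|\asymp|g'|$.

\emph{Step 2.} Let $dS$ be area measure. For $|z|\le1$,
$$
g(z)=\frac1\pi\int_{|\zeta|>1}\frac{g'(1/\bar\zeta)}{\bar\zeta^2}\,\frac{dS(\zeta)}{\zeta-z}.
$$
For $|z|<1$ this follows by expanding in power series, and for $|z|=1$ by continuity. Put $Q^\#(z)=z^k\overline{Q(1/\bar z)}$. By Step 1,
$$
|Q^\#(\zeta)|\asymp|\zeta|^k|g'(1/\bar\zeta)|\qquad(|\zeta|\ge1).
$$
With $J(t)=(t+t^2+\dots+t^k)/k$, define
$$
q(z)=\frac1\pi\int_{|\zeta|>1}\frac{g'(1/\bar\zeta)}{\bar\zeta^2}
\Big(1-\frac{Q^\#(z)}{Q^\#(\zeta)}J(z/\zeta)\Big)\frac{dS(\zeta)}{\zeta-z}.
$$
The bracket vanishes at $z=\zeta$, so $q$ is a polynomial of degree less than $2k$. Since $J(0)=0$, we have $q(0)=g(0)=0$.

For $|z|=1$ we have $|J(z/\zeta)|\le\min(1,2/(k|\zeta-z|))$. Therefore
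$$
|q(z)-g(z)|\le C|g'(z)|\int_{|\zeta|>1}\frac{dS(\zeta)}{|\zeta|^{k+2}\,|\zeta-z|\,(1+k|\zeta-z|)} .
$$
The part $|\zeta-z|<1/k$ of the integral is at most $2\pi/k$. In the rest write $\zeta=rze^{i\vartheta}$ and use $|\zeta-z|\ge2|\vartheta|/\pi$. That part is at most
$$
C\int_1^\infty\frac{dr}{r^{k+1}}\int_{-\pi}^\pi\frac{k\,d\vartheta}{(1+k|\vartheta|)^2}\le\frac Ck .
$$
This proves the estimate on the circle. The maximum principle for $(q-g)/g'$ extends it to the disk.

Finally, if $g$ commutes with the symmetries, then $|g'|$ is invariant under them. Averaging $\iota^{-1}\circ q\circ\iota$ over the finite group of maps $\iota$ that they generate preserves the estimate.
\end{proof}

\section{General solution for a hyperbolic domain $\Omega$}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $L=n/C_0$, where $C_0$ is a large absolute constant chosen in Step 1. Assume first that $L\ge1$, and take $f$ from Lemma \ref{lf}.

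\emph{Step 1. The polynomial.} Let $\rho=1-1/(10L)$ and $g(z)=f(\rho z)$. Consider a disk of radius $1/(10L)$ centred on $|z|=\rho$. There $|f'|\asymp L\delta(f)$ by \eqref{bvp} and \eqref{fl}. Since $\log\delta(f)$ is $L$-Lipschitz, the harmonic function $\log|f'|$ has oscillation at most $C$ in this disk. Hence $|f''/f'|\le CL$ on $|z|=\rho$, and so $|g''/g'|\le CL$ on $\bar\Delta$. The same Lipschitz property gives
$$
|g-f|\le(e^{1/10}-1)\delta(f)\le\delta(f)/8,\qquad|g'|\le2L\delta(f).
$$
If $C_0$ is large, Lemma \ref{lp} provides a polynomial $q$ of degree at most $n$ which fixes $0$, commutes with the symmetries, and satisfies
\begin{equation}\label{qf}
|q-f|\le\delta(f)/4\quad\text{on }\bar\Delta .
\end{equation}
In particular $q(\bar\Delta)\subset\Omega$.

\emph{Step 2. The range of $f$.} Let $\phi:\Delta\to\Omega$ be the universal covering with $\phi(0)=0$ and $\phi'(0)>0$. Write $f=\phi\circ\omega$ with $\omega(0)=0$. Then $\omega'\ne0$ in $\Delta$. Put
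$$
\Lambda_*(z)=\beta(\phi(z))\sinh d_\Delta(0,z).
$$
Lemma \ref{lh} and the inequality $e^t\sinh u\le\sinh(u+t)$, valid for $t,u\ge0$, give
\begin{equation}\label{mono}
\Lambda_*(z_1)\le12\Lambda_*(z)\qquad\text{for }z_1\in[0,z].
\end{equation}

Let $\Sigma$ be the set of $z\in\Delta$ such that the germ of $\omega^{-1}$ fixing $0$ continues along $[0,z]$ with values in $\Delta$. This set is open and starlike, and the continuation is a holomorphic map $\psi:\Sigma\to\Delta$ with $f\circ\psi=\phi$.

Let $z\in\Delta\setminus\Sigma$, and let $z_1$ be the first point of $[0,z]$ outside $\Sigma$. The curve $\psi([0,z_1))$ has length $d_\Delta(0,z_1)$ in the metric $\lambda(f)|f'||dz|$. The density of this metric is bounded below, so the curve tends to a point $\zeta\in\bar\Delta$, and $f(\zeta)=\phi(z_1)$. If $\zeta$ were in $\Delta$, the local inverse of $\omega$ would continue $\psi$ to $z_1$. Hence $|\zeta|=1$, and \eqref{far} gives $\Lambda_*(z_1)\ge cL$. By \eqref{mono}, there is an absolute $c_1>0$ such that
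\begin{equation}\label{star}
\{z\in\Delta:\Lambda_*(z)<c_1n\}\subseteq\Sigma .
\end{equation}

\emph{Step 3. The range of $q$.} Let $w=\phi(z_0)$ with $\Lambda_*(z_0)\le cn$. Let $\mathcal D$ be the closed disk of radius $\delta(w)/2$ about $w$, and let $\gamma$ be the branch of $\phi^{-1}$ near $\mathcal D$ with $\gamma(w)=z_0$. For $w'\in\mathcal D$ we have $d(w,w')\le2$, so $\beta(w')\asymp\beta(w)$ by Lemma \ref{lh}. Integration of $\lambda=1/(\beta\delta)$ along $[w,w']$ now gives
$$
d_\Delta(z_0,\gamma(w'))\le C/\beta(w).
$$
Since $\sinh(u+t)\le e^t\sinh u+\sinh t$, it follows that $\Lambda_*(\gamma(w'))\le C(cn+1)$.

Choose absolute constants $c$ small and $n_0\ge C_0$ large. For $n\ge n_0$, \eqref{star} then gives $\gamma(\mathcal D)\subset\Sigma$. By \eqref{qf}, the function $\Phi=q\circ\psi\circ\gamma$ satisfies
$$
|\Phi(w')-w'|\le\tfrac14\delta(w')\le\tfrac38\delta(w)<|w'-w|\qquad(w'\in\partial\mathcal D).
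$$
By Rouch\'e's theorem, $\Phi$ takes the value $w$ exactly once in $\mathcal D$. Thus $w\in q(\Delta)$. If $z_0$ is a preimage of $w$ nearest to $0$, then $\Lambda_*(z_0)=\Lambda(w)$. This proves the required inclusion.

In the real case the segment $[0,w]$ lifts to a real segment $[0,z_0]$, and $\Lambda_*(z_0)=\Lambda^\R(w)$. The maps $q,\psi,\gamma$ commute with conjugation. The unique solution of $\Phi=w$ is therefore real, and $w\in q((-1,1))$.

\emph{Step 4. Small degrees.} For $n<n_0$ take $q(z)=\delta(0)z/2$. If $\Lambda(w)\le cn_0\le1$, then $d(0,w)\le2$, and $\beta\le C\beta(w)$ on a shortest geodesic from $0$ to $w$. Along this geodesic,
$$
\log\Big(1+\frac{|w|}{\delta(0)}\Big)\le\int\frac{|du|}{\delta(u)}\le C\beta(w)d(0,w)\le Ccn_0 .
$$
After decreasing $c$ we obtain $|w|<\delta(0)/2$. As $\Lambda\le\Lambda^\R$, this covers the real case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
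The lower bounds were proved in Section 3. Apply Theorem \ref{t1} to $\Omega_{M,T}$ with degree $N=\lceil\Lambda(1)/c\rceil$. We get a $T$-symmetric polynomial $q$ with $q(\bar\Delta)\subset\Omega_{M,T}$ and a point $z_*\in\Delta$ with $q(z_*)=1$. The polynomial $q(z_*z)$ has the form \eqref{q}, with at most $1+N/T$ coefficients. By duality they stabilize $M$, which proves \eqref{up}. In the real case use $\Lambda^\R(1)$; then $q$ and $z_*$ are real.
\end{proof}

\section{$M$ is a finite set}

\begin{proof}[Proof of Corollary \ref{c1}]
Put $\alpha_j=1/\mu_j$, so that $\Omega=\C\setminus\{\alpha_1,\dots,\alpha_k\}$ and $\alpha_{k+1}=1$. We use the coordinate $t=\log|w-\alpha_1|$. Let $t_1$ be its value at $0$, and let $t_j$ be its value at $\alpha_j$ for $2\le j\le k+1$. Then $t_{j+1}-t_j\asymp l_j$ and $t_{j+1}-t_j\ge\log(12/5)>2/3$.

The function $m_{\alpha_1}$ is the distance from $t$ to $\{t_2,\dots,t_k\}$. So \eqref{bp} gives $\beta(1)\asymp l_k$, and
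\begin{equation}\label{dist}
d(0,1)\ge\int_{t_1}^{t_{k+1}}\frac{dt}{5+m_{\alpha_1}}
=\log l_1+2\sum_{j=2}^{k-1}\log l_j+\log l_k+O(k).
\end{equation}
The integral is also at least $c$, so $\sinh d(0,1)\asymp e^{d(0,1)}$.

For the reverse inequality, join $0$ to $1$ as follows. Outside the rings $|t-t_j|\le1/3$, $2\le j\le k$, move along rays from $\alpha_1$. Cross the $j$th ring along the ray opposite to $\alpha_j$, and change rays along the boundary circles of the rings. On these crossings and circles $\delta(w)\ge c|w-\alpha_1|$, so their total hyperbolic length is $O(k)$.

In the annulus $t_j<t<t_{j+1}$, $2\le j<k$, of width $y=t_{j+1}-t_j$, the radial hyperbolic length element is
$$
\frac{\pi\,dt}{y\sin(\pi(t-t_j)/y)}.
$$
Its integral over our radial piece is at most $2\log l_j+C$. In the end regions $t<t_2$ and $t>t_k$ the elements are $dt/(t_2-t)$ and $dt/(t-t_k)$. They contribute at most $\log l_1+\log l_k+C$. All these regions lie in $\Omega$, so \eqref{dist} is an equality up to $O(k)$. Hence $\Lambda(1)=e^{O(k)}l_1l_2^2\cdots l_k^2$, and Theorem \ref{t2} applies with $\kappa=1$.
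\end{proof}

\section{Appendix}

Besides textbook function theory, we used the following two results.

\begin{thmA}[Hempel \cite{He}, Jenkins \cite{Je}]
The hyperbolic density of curvature $-1$ of $\C\setminus\{0,1\}$ at a point $z$ is at least
$$
\frac1{|z|\,\big(K_0+\big|\log|z|\big|\big)},\qquad K_0=\frac{\Gamma(1/4)^4}{4\pi^2}<5 .
$$
\end{thmA}

\begin{thmB}[Leray and Schauder, see \cite{GD}]
Let $\mathcal U$ be a bounded open neighbourhood of $0$ in a real Banach space $X$, and let $\mathcal K:\overline{\mathcal U}\to X$ be continuous with relatively compact image. If $f\ne t\mathcal Kf$ for all $f\in\partial\mathcal U$ and $0<t\le1$, then $\mathcal K$ has a fixed point in $\mathcal U$.
\end{thmB}

\end{document}
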